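\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tO}{\widetilde O}
\title{Competing with Every Within-Task Algorithm in Repeated Bayesian Persuasion: Near-Tight Rates for Stochastic Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sender who meets many persuasion tasks can use the earlier ones to decide how to learn in the later ones. Existing guarantees compare her with a well-tuned member of one family of algorithms. We compare her with the best of \emph{all} within-task algorithms in hindsight, and we determine the price of this comparison up to logarithmic factors. The game is finite, known and fixed, and the sender observes at least her own payoff. Each of $T$ tasks draws $m$ receiver types independently from its own distribution, chosen arbitrarily from a nondegenerate polytope of full-support distributions. We give an online algorithm whose task-averaged regret is within a factor arbitrarily close to one of the benchmark, plus an overhead. The overhead is an explicit function of $m$, $T$ and two ranks attached to each set of tied signaling schemes. For large $m$ and every $T$, a matching lower bound holds for any constant factor. Constants and powers of logarithms depend on the game. In the judge--prosecutor game with $K\ge5$ types, the total overhead is $\min\{T\sqrt m,\ m^{K/4}\sqrt T\}$ if types are observed and $\min\{T\sqrt m,\ m^{(K+1)/4}+m^{3/4}\sqrt T\}$ if only verdicts are observed. In the second case the number of types affects the exponent of a one-time cost only.
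\end{abstract}

\section{Introduction}

In \emph{Bayesian persuasion} \citep{KG}, a sender commits to a way of disclosing information and a receiver acts on what is disclosed. A sender who does not know her receivers has to learn about them while persuading. Over $m$ rounds this costs regret of order $\sqrt m$ in the worst case. Many senders go through the process repeatedly, as a platform does when it enters one market after another. Experience cannot tell such a sender what the next population of receivers will be, but it can tell her how to find out.

\citet{TYB} formulated this as a meta-learning problem. For \emph{Online Bayesian Persuasion} (OBP), they learn the starting point and step size of mirror descent over $T$ tasks. Their bounds improve when the optimal schemes of the tasks, or estimates of them, are close together. This is only one form of shared structure. The optima may be far apart, while some easily measured feature of a task predicts which of them applies. A good sender would then learn to measure that feature, possibly with a scheme that is never optimal, and to act on the result.

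The benchmark that covers every form of shared structure is the task-averaged regret $\OPT$ of the best within-task algorithm in hindsight. If tasks are drawn from a prior, it is at least as demanding in expectation as the Bayes-optimal algorithm for that prior. This leads to our question:

\begin{center}
\emph{What does it cost to learn, online, to persuade as well as the best learning algorithm?}
\end{center}

We answer it up to logarithmic factors for every fixed finite game and every feedback rule that reveals the sender's payoff. We assume that types are i.i.d.\ within a task and that the type distributions lie in a polytope satisfying Assumption~\ref{as:main}. The sequence of tasks is arbitrary. We define an explicit rate $\rho(m,T)$ and construct an algorithm with task-averaged regret
\[
R_m^T\le(1+O(\epsilon))\,\OPT+\tO\big(\rho(m,T)\big).
\]
There is no training phase, and every round of exploration is charged. Conversely, for every constant $\Gamma$, all large $m$ and all $T$, no algorithm guarantees less than $\Gamma\cdot\OPT+\Omega(\rho(m,T))$. Because the comparison is multiplicative, it stays meaningful when $\OPT$ is far below $\sqrt m$, which is when meta-learning is most useful.

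The rate separates two kinds of information. What the sender observes while playing optimal schemes contributes a total overhead that grows like $\sqrt T$. What she can observe only by playing suboptimal schemes contributes a cost that is \emph{paid once}. For the judge--prosecutor game with $K\ge5$ types of judge, the result is as follows.

\begin{center}
\begin{tabular}{ll}
\toprule
Feedback & Order of the total overhead $T\rho$\\
\midrule
the judge's type & $\min\{T\sqrt m,\ m^{K/4}\sqrt T\}$\\
the verdict only & $\min\{T\sqrt m,\ m^{(K+1)/4}+m^{3/4}\sqrt T\}$\\
\bottomrule
\end{tabular}
\end{center}

The upper bound has to overcome three obstacles. First, there are doubly exponentially many within-task algorithms. We show that, after a harmless restriction, their regret is nearly linear in a short vector, with a \emph{relative} error. Second, the sender never observes her regret. Payoffs vary by order $m$ from task to task, while the differences that matter can be smaller than one. We estimate these differences by a randomized audit against a baseline that is the same for all algorithms. Third, decisions made after costly exploration are numerous, but each has small stakes. We weight the decisions by their stakes and count them with a polyhedral argument.

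\subsection{Related Work}

OBP was introduced by \citet{CCMG}, and \citet{Bern} obtained $\tO(\sqrt m)$ regret with partial feedback. The meta-learners of \citet{TYB} build on \citet{KBT} and \citet{Khodak}, who tune mirror descent across tasks. \citet{Azizi} learn a small set of good arms. These results allow adversarial losses within a task, and \citet{TYB} also let the game vary. We allow neither, and in exchange we compete with all within-task algorithms.

Our benchmark is a sequential version of the compound decision benchmark of \citet{Robbins}. For bandits with an unknown prior, \citet{Kveton} and \citet{Simch} compete with a fixed Bayesian algorithm such as Thompson sampling. The Bayes-optimal policy is the target of \citet{Tamar} and \citet{Rimon}, who assume that the training tasks are fully observed, and of \citet{Kwon}, who treat finite mixtures of bandits. These three papers give upper bounds on an offline sample size. The closest tight result we know is Theorem~3.6 of \citet{Lin}, on a single choice between two arms after a fixed experiment. Their lower bound hides an independent answer at each of $\sqrt m$ difficulty levels. This corresponds to our construction with one free and no costly dimension. In our problem the experiment itself is adaptive, costs regret and has to be learned.

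We use several known tools. The log-barrier analysis follows \citet{WL}, and \citet{Lee} applied this regularizer to occupancy measures. Scale-dependent weights appear in \citet{BDHN}. The audit combines successive elimination \citep{EMM} with the randomized telescoping estimator of \citet{RG}. Our ties are faces of the cell decomposition used in partial monitoring \citep{Bartok}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. Rounds are indexed by $i\in[m]$ and tasks by $t\in[T]$, with $m,T\ge2$ known. The letter $C$ denotes constants that depend only on the game, the feedback rule and the set $\Theta$ below. The notation $\tO(\cdot)$ hides a factor $C(\ln(mT)/\epsilon)^C$.

\subsection{Online Bayesian Persuasion}

A game has a finite set of states $\Omega$ with prior $\mu$, a finite set of actions $\mathcal A$, and $K$ receiver types. The utilities $u^s$ of the sender and $u^{r,k}$ of type $k$ map $\mathcal A\times\Omega$ to $[0,1]$ and are known. A signal $s\in\mathcal A^K$ recommends an action to each type. A scheme $\phi$ sends $s$ with probability $\phi_\omega(s)$ in state $\omega$. It is \emph{persuasive} if
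\[
\sum_\omega\mu_\omega\phi_\omega(s)\big(u^{r,k}(s_k,\omega)-u^{r,k}(a,\omega)\big)\ge0\qquad\text{for all }s,k,a.
\]
The persuasive schemes form a polytope $\mathcal P$. A \emph{task} is an unknown distribution $p$ over types.

{\floatname{algorithm}{Protocol}
\begin{algorithm}[H]
\caption{One round of a task $p$}
\begin{algorithmic}[1]
\State The sender commits to $\phi\in\mathcal P$.
\State A state $\omega\sim\mu$, a signal $s\sim\phi_\omega$ and an independent type $k\sim p$ are drawn.
\State The receiver plays $s_k$. The sender earns $u^s(s_k,\omega)$ and observes $o=\mathsf F(\omega,s,k)\in\mathcal O$.
\end{algorithmic}
\end{algorithm}}

The \emph{feedback rule} $\mathsf F$ is any fixed map from which the sender's payoff can be computed. Full feedback is $o=(\omega,s,k)$, and partial feedback is $o=(\omega,s,s_k)$.

Playing a convex combination of vertices of $\mathcal P$ gives the same law of $(\omega,s,k)$ as drawing one of them at random. So we lose nothing by restricting the sender to the vertices, which we index by $j\in[n]$ and call \emph{schemes} from now on. Under scheme $j$ the observation has law $P_jp$ for a known matrix $P_j\in\mathbb R_{\ge0}^{\mathcal O\times K}$, and the mean payoff $u_j(p)$ is linear in $p$. Let $u^*(p)=\max_ju_j(p)$ and $\Delta_j(p)=u^*(p)-u_j(p)$.

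\subsection{Meta-Learning Across Repeated Games}

A \emph{policy} $\pi$ is any randomized, history-dependent rule for choosing schemes $j_1,\dots,j_m$ in one task. Its regret is $R(\pi,p)=\E\sum_i\Delta_{j_i}(p)$. The tasks $p^1,\dots,p^T$ are fixed in advance from a known set $\Theta$. The sender plays them in order and may use all her past observations. Her task-averaged regret and our benchmark are
\[
R_m^T=\frac1T\,\E\sum_{t=1}^T\sum_{i=1}^m\Delta_{j_i^t}(p^t),\qquad
\OPT=\min_\pi\frac1T\sum_{t=1}^TR(\pi,p^t).
\]
If the tasks are i.i.d.\ from a prior $G$, then $\E\,\OPT$ is at most the Bayes-optimal regret $R^*(G)=\min_\pi\E_{p\sim G}R(\pi,p)$.

\subsection{Ties and the Rate}

Two schemes are \emph{inequivalent} if their functions $u_j$ differ on $\Theta$. For $S\subseteq[n]$, let $F_S$ be the set of $p\in\Theta$ at which all schemes in $S$ are optimal. We call $S$ a \emph{tie} if $F_S\ne\emptyset$ and $S$ contains two inequivalent schemes.

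\begin{assumption}\label{as:main}
$\Theta$ is a polytope of full-support distributions. There is at least one tie, and for every tie $S$ the set $F_S$ meets the relative interior of $\Theta$.
\end{assumption}

Without a tie, one scheme is optimal for all tasks and there is nothing to learn. For $\Theta_\lambda=\{p:\min_kp_k\ge\lambda\}$, the last condition holds for all but finitely many $\lambda\in(0,1/K)$. Indeed, it can fail for $S$ only if $\lambda$ is the largest value of $\min_kp_k$ among distributions at which all of $S$ is optimal.

Let $V_S=\operatorname{span}(F_S-F_S)$. The \emph{free dimension} $f_S$ and the \emph{costly dimension} $c_S$ of a tie are defined by
\[
f_S=\operatorname{rank}\,(P_j|_{V_S})_{j\in S},\qquad f_S+c_S=\operatorname{rank}\,(P_j|_{V_S})_{j\in[n]}.
\]
Note that $f_S+c_S\le\dim F_S\le K-2$. Our rate is
\begin{equation}\label{eq:rho}
\rho=\rho(m,T)=\max_{0<B\le\sqrt m}\min\Big\{B,\ \frac{m\,\mathcal N(B)}{BT}\Big\},\qquad
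\mathcal N(B)=\max_{\text{ties }S}m^{f_S/2}(B\vee1)^{c_S/2}.
\end{equation}

To interpret it, consider tasks at distance $B/m$ from $F_S$. Playing for the wrong side of the tie costs about $B$ per task. The position of a task along $F_S$ may predict its side. The schemes in $S$ measure $f_S$ coordinates of this position to accuracy $m^{-1/2}$. The other $c_S$ coordinates need suboptimal schemes, which are worth about $B$ plays and give accuracy $B^{-1/2}$. So there are about $\mathcal N(B)$ distinguishable positions. Learning the side at one of them takes $m/B^2$ tasks and costs $m/B$.

\section{The Meta-Learning Algorithm and Its Optimality}

Fix $\epsilon\in(0,1/100]$ and a large constant $C_L$. Set
\[
L=\lceil C_L\ln(mT)\rceil,\quad \Lambda=(L/\epsilon)^3,\quad H=\lceil L/\epsilon\rceil,\quad \eta=\epsilon^2/L,\quad B_0=2\rho,
\]
\[
m_1=\lceil(1-\epsilon)m\rceil,\quad m_2=\lfloor\epsilon m/8\rfloor,\quad
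\bar\ell=\max\{\ell\in\mathbb Z:16nL4^\ell\le\epsilon m\},\quad \theta=6\cdot2^{-\bar\ell}.
\]
We describe the algorithm for $m\ge\Lambda$ and $B_0\le\sqrt m$. The two remaining cases are simpler and are handled at the end of Appendix~\ref{app:upper}.

\subsection{Guarded Policies}

The \emph{record} $y=(y_{j,o})$ counts how often scheme $j$ has produced observation $o$. Let $N_j=\sum_oy_{j,o}$ and $|N|=\sum_jN_j$. The \emph{summary} $x$ of $y$ consists of $N$ and the integers $\lfloor y_{j,o}/(\eta\sqrt{N_j})\rfloor$ for $N_j\ge1$. For each summary, fix one possible record $y(x)$ that has this summary. Define
\[
\Theta(x)=\Big\{p\in\Theta:\ \|P_jp-y_{j,\cdot}(x)/N_j\|_1\le\sqrt{L/N_j}\ \text{ whenever }N_j\ge1\Big\},
\]
\[
\sigma(x)=\min_{p\in\Theta(x)}\sum_jN_j\Delta_j(p),\qquad B(x)=B_0+\sigma(x)/\Lambda.
\]
Thus $\sigma(x)$ is the regret that the data certify as already spent, and $B(x)$ is a budget that is small compared with it, apart from the allowance $B_0$. A scheme is \emph{plausible} at $x$ if it is optimal at some point of $\Theta(x)$. A scheme $j$ is \emph{clear} at $p$ if $u_j(p)\ge u_{j'}(p)+\theta$ for all $j'$ inequivalent to $j$.

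A \emph{move} with scheme $j$ plays it for $\min\{\lfloor\epsilon N_j\rfloor+1,\ m_1-|N|\}$ rounds. A \emph{guarded policy} makes moves until its summary is \emph{terminal}, and then follows a completion rule. The terminal cases are checked in this order.
\begin{itemize}
\item[(T1)] $|N|=m_1$ or $\Theta(x)=\emptyset$. Complete by drawing schemes independently from $N/|N|$.
\item[(T2)] $B(x)>\sqrt m$. Complete by running UCB1 from scratch \citep{ACF}.
\item[(T3)] One scheme is clear at every point of $\Theta(x)$. Complete by playing it.
\end{itemize}
At a nonterminal summary, let $j$ be the least played plausible scheme, with ties broken by index. If $N_j+1\le B(x)^2$, the move with $j$ is \emph{forced}. Otherwise the summary is \emph{open}, and the policy makes a \emph{chosen} move, which may depend on its whole history and on private randomness.

A \emph{decision} is a pair $e=(x,j)$ with $x$ open. Let $\PP_p^\pi(e)$ be the probability that $\pi$ makes the move with $j$ at $x$ in task $p$. Let $\mathcal D$ be the set of decisions that have positive probability under some guarded policy. This set does not depend on $p$. Write $d_e$ for the length of the move, $B_e=B(x)$, and $\tau_e=\Lambda^2m/B_e$. Fix a point $p_x\in\Theta(x)$ for each open $x$, and represent a guarded policy by the vector
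\[
q_\pi(x,j)=\PP^\pi_{p_x}(x,j),\qquad (x,j)\in\mathcal D.
\]
Each coordinate is computed under its own reference task, so $q_\pi$ is known to the sender. These vectors form a polytope $\mathcal Q$, the convex hull of those of the deterministic guarded policies.

\subsection{Auditing a Decision}

To evaluate a decision we compare its scheme with a baseline scheme in the same task. The baseline starts as a scheme used by the current policy, so it is cheap to play. It is then improved by successive elimination. Running all $\bar\ell$ stages could cost about $\sqrt m$, so we stop at a random stage and correct the bias. The subroutine $\textsc{Compare}(j,j',N)$ returns $0$ if $j=j'$. Otherwise it plays each scheme $N$ more times and returns the new average payoff of $j$ minus that of $j'$.

\begin{algorithm}[H]
\caption{$\textsc{Audit}(e,\pi)$ for a decision $e=(x,j)$}\label{alg:audit}
\begin{algorithmic}[1]
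\State Restart $\pi$ from an empty history and run it for $m_2$ rounds.
\State Let $b_0$ be the scheme used in a uniformly random one of these rounds.
\State Set $\psi_0=1$ and $\psi_\ell=\min\{1,B_e2^{-\ell}\}$ for $\ell\in[\bar\ell]$. Let $\ell_0$ be the last index with $\psi_\ell=1$.
\State Draw $\ell_1\in\{0,\dots,\bar\ell\}$ independently, with $\PP(\ell_1\ge\ell)=\psi_\ell$. Mark all schemes as surviving.
\For{$\ell=1,\dots,\ell_1$}
\State Play each surviving scheme $L4^\ell$ times. The \emph{leader} has the best average payoff in this stage.
\State Discard the schemes whose average is more than $3\cdot2^{-\ell}$ below the leader's.
\State Set $b_\ell=b_{\ell-1}$ if this scheme survives, and let $b_\ell$ be the leader otherwise.
\EndFor
\State $Y_{\ell_0}\gets\textsc{Compare}(b_{\ell_0},j,\lceil\epsilon d_e/8\rceil)$, and $Y_\ell\gets\textsc{Compare}(b_\ell,b_{\ell-1},L4^\ell)$ for $\ell_0<\ell\le\ell_1$.
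\State \Return $\widetilde Z=d_e\sum_{\ell=\ell_0}^{\ell_1}Y_\ell/\psi_\ell$, clipped to $[-\tau_e/2,\tau_e/2]$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Guarantees}

The meta-learner follows the regularized leader on $\mathcal Q$ with the weighted barrier $\mathcal R(q)=-\sum_e\tau_e\ln q(e)$. It audits at most one decision per task. Every scheme it plays is persuasive.

\begin{algorithm}[H]
\caption{Audited Meta-Persuasion}\label{alg:meta}
\begin{algorithmic}[1]
\For{task $t=1,\dots,T$}
\State $q^t\gets\arg\min_{q\in\mathcal Q}\{\mathcal R(q)+\sum_{t'<t}\langle\hat c^{t'},q\rangle\}$, and $\hat c^t\gets0$.
\State Select a guarded policy $\pi^t$ with $q_{\pi^t}=q^t$ by a fixed rule. Run it until its summary is terminal.
\State With probability $\epsilon$, draw $\iota$ uniformly from $[H]$.
\If{$\iota$ was drawn, and the $\iota$-th move exists and was chosen, with decision $e$}
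\State $\hat c^t(e)\gets\textsc{Audit}(e,\pi^t)/q^t(e)$.
\EndIf
\State Follow the completion rule of the terminal summary in the remaining rounds.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:main}, for all $m,T\ge2$ and $\epsilon\in(0,1/100]$, there is an algorithm such that every sequence $p^1,\dots,p^T\in\Theta$ satisfies
\[
R_m^T\le(1+40\epsilon)\,\OPT+C\big(\ln(mT)/\epsilon\big)^C\rho(m,T).
\]
When $m\ge\Lambda$ and $B_0\le\sqrt m$, Algorithm~\ref{alg:meta} has this guarantee.
\end{theorem}

The next theorem shows that the overhead cannot be reduced, even by allowing a much larger factor in front of the benchmark and by making the tasks i.i.d.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{as:main}, for every $\Gamma\ge1$ there are $\kappa_\Gamma>0$ and $m_\Gamma$, depending also on the game, the feedback rule and $\Theta$, with the following property. For all $m\ge m_\Gamma$, all $T\ge2$ and every algorithm, there is a finitely supported prior $G$ on $\Theta$ such that i.i.d.\ tasks from $G$ give
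\[
\E R_m^T\ge\Gamma R^*(G)+\kappa_\Gamma\,\rho(m,T).
\]
In particular, some fixed task sequence has $R_m^T\ge\Gamma\cdot\OPT+\kappa_\Gamma\,\rho(m,T)$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

\section{The Overhead under Full and Partial Feedback}

With $X_S=m^{1+f_S/2}/T$, the maximization in \eqref{eq:rho} gives
\begin{equation}\label{eq:closed}
\rho=\min\Big\{\sqrt m,\ \max_{\text{ties }S}\big(X_S^{1/2}\vee X_S'\big)\Big\},\qquad
X_S'=\begin{cases}0&c_S=0,\\ X_S^{2/3}&c_S=1,\\ X_S\,m^{(c_S-2)/4}&c_S\ge2.\end{cases}
\end{equation}
For $T\ge m^K$ only the terms $X_S^{1/2}$ matter, and $T\rho=m^{1/2+\max_Sf_S/4}\sqrt T$. So in every game covered by our assumption, the long-run rate depends on the free dimensions alone. Formula \eqref{eq:closed} and the two corollaries below are proved in Appendix~\ref{app:cor}.

\subsection{Full Feedback Setting}

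When types are observed, all information is free and the rate is the same for all games.

\begin{corollary}\label{cor:full}
With full feedback, if Assumption~\ref{as:main} holds and $\dim\Theta=K-1$, then $\rho=\min\{\sqrt m,\ m^{K/4}/\sqrt T\}$.
\end{corollary}

Projected gradient descent with a fixed starting point and step size is a policy. Hence $\OPT\le\sqrt{m\operatorname{Var}}$, where $\operatorname{Var}$ is the empirical variance of the tasks' optimal utility vectors. This is the form of the leading term of \citet{TYB}. Theorem~\ref{thm:upper} inherits it, and likewise any other similarity bound that some policy attains. Their lower-order term can be smaller than ours, and Theorem~\ref{thm:lower} shows that ours is the price of the stronger benchmark.

\subsection{Partial Feedback Setting}

In the judge--prosecutor game, the defendant is guilty with probability $\mu_0$, and the prosecutor earns $1$ for a conviction and $0$ otherwise. A judge of type $k$ prefers to convict when the posterior probability of guilt exceeds $\zeta_k$, where $0<\mu_0<\zeta_1<\dots<\zeta_K<1$.

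\begin{corollary}\label{cor:judge}
In this game with partial feedback, let $K\ge3$ and $\Theta=\Theta_\lambda$ with $\lambda>0$ small enough. Then Assumption~\ref{as:main} holds and $\mathcal N(B)=m^{1/2}(B\vee1)^{(K-3)/2}$. For $K\ge5$, up to a factor of two,
\[
\rho=\min\Big\{\sqrt m,\ \frac{m^{(K+1)/4}}{T}+\frac{m^{3/4}}{\sqrt T}\Big\}.
\]
\end{corollary}

The overhead per task has three phases. It stays at order $\sqrt m$ until $T=m^{(K-1)/4}$. It then falls like $1/T$ until $T=m^{(K-2)/2}$, and like $m^{3/4}/\sqrt T$ afterwards. With full feedback the first phase alone lasts until $T=m^{(K-2)/2}$. This does not mean that feedback hurts the sender. Better feedback also strengthens the benchmark, and the stronger benchmark takes longer to match.

\section{Conclusion}

For a fixed finite persuasion game with stochastic types, under Assumption~\ref{as:main}, we have determined up to logarithmic factors the overhead of competing with the best within-task algorithm at any constant ratio above one. The result needs no chosen measure of task similarity, no prior and no training phase. The rate can be read off the ties of the game.

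Our constants and logarithmic exponents depend on the game and can be very large. We do not determine the overhead at ratio exactly one, or against a benchmark that changes at unknown times. We also do not treat the Markov persuasion processes of \citet{TYB}. There the sender's losses include violations of persuasiveness that she does not observe, so a different audit would be needed.

\appendix

\section{Proofs for the Upper Bound}\label{app:upper}

We prove six lemmas and then Theorem~\ref{thm:upper}. Until the last step we assume $m\ge\Lambda$ and $B_0\le\sqrt m$. Outside the $\tO$ notation, constants $C$ do not depend on $C_L$. We take $C_L$ large, so that $L$ exceeds any given such constant.

Let $\delta=(mT)^{-10}$. Taking $B=\sqrt{m/T}$ in \eqref{eq:rho} gives $\rho\ge\sqrt{m/T}$. Since $H\le m$, it follows that
\begin{equation}\label{eq:negl}
CH\delta m\sqrt T\le B_0.
\end{equation}
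This absorbs all failure events below. The definition of $\bar\ell$ gives $1\le\bar\ell\le L$, $2^{\bar\ell}\le\sqrt m$ and $\theta\le C\sqrt{L/(\epsilon m)}$.

While $|N|<m_1$, each count belongs to the sequence generated from $0$ by $N\mapsto N+\lfloor\epsilon N\rfloor+1$. This sequence has at most $2+2\epsilon^{-1}\ln m\le H/n$ terms up to $m$. So a run has at most $H$ moves, and nonterminal summaries have at most $H^n$ count vectors. A decision occurs at most once per run, so $\sum_e\PP_p^\pi(e)\le H$.

\subsection{Guarded Policies}

Fix a task $p$, and draw in advance an i.i.d.\ sequence of observations for each scheme. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every prefix of length $N\le m$ has an empirical law within $\frac12\sqrt{L/N}$ of the true law in $\ell_1$. Two records with the same summary have empirical laws within $|\mathcal O|\eta/\sqrt{N_j}\le\frac12\sqrt{L/N_j}$. Hence the event $\mathcal E$ that $p\in\Theta(x)$ for every summary of the run has probability at least $1-\delta$. Since payoffs lie in $[0,1]$ and are functions of the observation,
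\begin{equation}\label{eq:width}
|u_j(p')-u_j(p'')|\le\sqrt{L/(N_j\vee1)}\qquad\text{for all }p',p''\in\Theta(x),\ j\in[n].
\end{equation}
For $e=(x,j)$ write $\Delta_e=\Delta_j(p)$. The expected regret and expected length of the chosen moves are
\[
R^\ch(\pi,p)=\sum_e\PP_p^\pi(e)d_e\Delta_e\le R(\pi,p),\qquad M^\ch(\pi,p)=\sum_e\PP_p^\pi(e)d_e\le m_1.
\]

\begin{lemma}\label{lem:guard}
For every guarded policy $\pi$ and every $p\in\Theta$:
\begin{itemize}
\item[(a)] $R(\pi,p)\le(1+3\epsilon)R^\ch(\pi,p)+\Lambda B_0$.
\item[(b)] If no scheme is clear at $p$, then $\theta\,(m_1-M^\ch(\pi,p))\le\epsilon R^\ch(\pi,p)+\Lambda B_0$.
\item[(c)] $\sum_e\PP_p^\pi(e)B_e\le H\,(2B_0+R(\pi,p)/\Lambda)$.
\item[(d)] If $e=(x,j)\in\mathcal D$ and $p\in\Theta(x)$, then $d_e\Delta_e\le C\Lambda m/B_e$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $W=\sum_jN_j\Delta_j(p)$ at the terminal summary, let $W^\ch$ be the part due to chosen moves, and let $\bar B=B_0+W/\Lambda$. On $\mathcal E$, every summary of the run has $B(x)\le\bar B$. Since $\E W\le R(\pi,p)$ and always $B_e\le\sqrt m$, this proves (c).

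Work on $\mathcal E$, and consider the last forced move with a scheme $j$, made at $x$. The scheme $j$ is optimal at some $p'\in\Theta(x)$. A scheme $j^*$ that is optimal at $p$ is plausible, so $N_{j^*}\ge N_j$. By \eqref{eq:width},
\[
\Delta_j(p)\le[u_{j^*}(p)-u_{j^*}(p')]+[u_j(p')-u_j(p)]\le2\sqrt{2L/(N_j+1)}.
\]
After the move, $j$ has been played at most $2(N_j+1)$ times, and $N_j+1\le B(x)^2\le\sqrt m\,\bar B$. Summing over $j$, the forced moves have regret at most $6n\sqrt L\,\bar B$ and length at most $2n\sqrt m\,\bar B$. In particular $W\le W^\ch+6n\sqrt L\,\bar B$, which gives
\begin{equation}\label{eq:Bbar}
\bar B\le2B_0+2W^\ch/\Lambda.
\end{equation}

The expected regret of the completion is at most $(m-m_1)W/m_1\le2\epsilon W$ in case (T1), and it is zero in case (T3). UCB1 with payoffs in $[0,1]$ has expected regret at most $C\sqrt{m\ln m}$ over $m$ rounds. So in case (T2) the completion costs at most $C\sqrt L\,\bar B$. The total is at most $(1+2\epsilon)W^\ch+C\sqrt L\,\bar B$, and (a) follows from \eqref{eq:Bbar} and \eqref{eq:negl}.

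If no scheme is clear at $p$, case (T3) cannot occur on $\mathcal E$. In case (T1), the chosen moves fall short of $m_1$ rounds by the length of the forced moves. In case (T2), they fall short by at most $m\le\sqrt m\,\bar B$. In both cases $\theta$ times the shortfall is at most $C\sqrt{L/\epsilon}\,\bar B$, and (b) follows from \eqref{eq:Bbar} and \eqref{eq:negl}.

For (d), let $p'$ attain $\sigma(x)\le\Lambda B_e$. As $x$ is open, the plausible scheme $j^*$ has $N_{j^*}\vee1\ge B_e^2/2$. So $u^*(p)-u^*(p')\le\sqrt{2L}/B_e$ by \eqref{eq:width}, and
\[
N_j\Delta_j(p)\le\Lambda B_e+m\sqrt{2L}/B_e+\sqrt{Lm}.
\]
Now use $d_e\le N_j+1$ and $B_e\le\sqrt m\le m/B_e$.
\end{proof}

\begin{lemma}\label{lem:sim}
For every policy $\pi^\circ$ there is a guarded policy $\pi$ with $R^\ch(\pi,p)\le(1+\epsilon)R(\pi^\circ,p)$ for all $p\in\Theta$.
\end{lemma}

\begin{proof}
The policy $\pi$ stores its observations and simulates $\pi^\circ$ on them, using the observations of each scheme in order. At an open summary it advances the simulation until $\pi^\circ$ requests a scheme $j$ with no unused observation, and it then moves with $j$. Such a request occurs because fewer than $m$ observations are stored. Let $N_j^\circ$ be the number of plays of $j$ in a complete run of $\pi^\circ$ on the same sequences and randomness. The request shows that $N_j+1\le N_j^\circ$. So the count after the move is at most $(1+\epsilon)N_j^\circ$. Hence the chosen moves with $j$ have total length at most $(1+\epsilon)N_j^\circ$. Multiply by $\Delta_j(p)$, sum over $j$ and take expectations.
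\end{proof}

The next lemma lets us use $q_\pi$ for importance weighting although the true task is unknown.

\begin{lemma}\label{lem:change}
For guarded policies $\pi,\pi'$, any $p\in\Theta$ and any $e\in\mathcal D$ with $q_\pi(e)>0$,
\[
\Big|\frac{q_{\pi'}(e)}{q_\pi(e)}\,\PP_p^\pi(e)-\PP_p^{\pi'}(e)\Big|\le\epsilon^2\,\PP_p^{\pi'}(e)+\exp(-L).
\]
\end{lemma}

\begin{proof}
Let $e=(x,j)$. A history with record $y$ has likelihood ratio
\[
\chi(y)=\prod_{j',o}\big((P_{j'}p)_o/(P_{j'}p_x)_o\big)^{y_{j',o}}
\]
between $p$ and $p_x$, whatever the policy. The product is over the nonzero rows of the matrices. So for every guarded policy $\pi''$, the probability $\PP_p^{\pi''}(e)$ equals $q_{\pi''}(e)$ times an average of $\chi$ over records with summary $x$. It suffices to show that on these records either $\max\chi\le(1+\epsilon^2)\min\chi$ or $\max\chi\le\exp(-L)$.

By full support, all the probabilities in the product are at least $1/C$. Let $r=\max_{j'}\sqrt{N_{j'}}\,\|P_{j'}(p-p_x)\|_1$. For two records $y,y'$ with summary $x$,
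\[
|\ln\chi(y)-\ln\chi(y')|\le C\sum_{j'}\eta\sqrt{N_{j'}}\,\|P_{j'}(p-p_x)\|_1\le C\eta r.
\]
The empirical laws $\hat P_{j'}$ of $y$ satisfy $\|\hat P_{j'}-P_{j'}p_x\|_1\le2\sqrt{L/N_{j'}}$. Bounding the first divergence below by the chi-squared divergence and the second by Pinsker's inequality gives
\[
\ln\chi(y)=\sum_{j'}N_{j'}\big[\KL(\hat P_{j'}\|P_{j'}p_x)-\KL(\hat P_{j'}\|P_{j'}p)\big]\le CL-\tfrac12(r-2\sqrt L)_+^2.
\]
If $r\ge C'\sqrt L$ for a suitable constant $C'$, this is at most $-L$. Otherwise $C\eta r\le CC'\epsilon^2/\sqrt L\le\ln(1+\epsilon^2)$.
\end{proof}

\subsection{The Audit}

\begin{lemma}\label{lem:audit}
Fix $p\in\Theta$ and a guarded policy $\pi$, and let $R=R(\pi,p)$. Let $Z_e$ be the output of $\textsc{Audit}(e,\pi)$, let $z_e=\E Z_e$, and let $\mathrm{cost}_e$ be the expected regret of the audit. The audit takes at most $m-m_1$ rounds, and $|Z_e|\le2m\sqrt T$. There is a number $\beta\in[0,\theta]$, independent of $e$, such that:
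\begin{itemize}
\item[(a)] $m\beta\le16R/\epsilon+B_0$. If some scheme is clear at $p$, then $m\beta\le B_0$.
\item[(b)] $\sum_e\PP_p^{\pi'}(e)\,|z_e-d_e(\Delta_e-\beta)|\le B_0$ for every guarded policy $\pi'$.
\item[(c)] $\sum_e\PP_p^\pi(e)\,\E Z_e^2/\tau_e\le\epsilon R+2B_0$.
\item[(d)] $(\epsilon/H)\sum_e\PP_p^\pi(e)\,\mathrm{cost}_e\le5\epsilon R+\Lambda B_0$.
\end{itemize}
\end{lemma}

\begin{proof}
The audit takes at most $m_2+\frac43(n+2)L4^{\bar\ell}+2\lceil\epsilon m/8\rceil\le0.55\,\epsilon m+2\le m-m_1$ rounds. Also $|Z_e|\le|\widetilde Z|\le m(1+2^{\bar\ell+1}/B_0)\le2m\sqrt T$.

For the analysis, generate all $\bar\ell$ stages and all comparisons, independently of $\ell_1$. The law of $(b_0,\dots,b_{\bar\ell})$ does not depend on $e$. All gaps below are evaluated at $p$. Set $\beta=\E\Delta_{b_{\bar\ell}}$. The comparisons use fresh observations, so the means telescope:
\begin{equation}\label{eq:unbiased}
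\E\widetilde Z=d_e\,\E[u_{b_{\bar\ell}}(p)-u_j(p)]=d_e(\Delta_e-\beta).
\end{equation}
By the choice of $b_0$, we have $\E\Delta_{b_0}\le R/m_2\le16R/(\epsilon m)$.

Let $\mathcal G$ be the event that every average of $N$ payoffs formed in a stage or comparison is within $\sqrt{L/N}$ of its mean. By Hoeffding's inequality, $\PP(\mathcal G)\ge1-\delta$. On $\mathcal G$ the errors in stage $\ell$ are at most $2^{-\ell}$. So optimal schemes always survive, and the survivors of stage $\ell\ge0$ have gaps at most $5\cdot2^{-\ell}$. Moreover, $b_\ell\ne b_{\ell-1}$ implies $\Delta_{b_\ell}<\Delta_{b_{\ell-1}}-2^{-\ell}$. Thus $\Delta_{b_\ell}$ is nonincreasing, and a change at stage $\ell$ implies $\Delta_{b_0}>2^{-\ell}$.

It follows that $\beta\le5\cdot2^{-\bar\ell}+\delta\le\theta$ and $\beta\le\E\Delta_{b_0}+\delta$. If some scheme is clear at $p$, every gap is zero or at least $\theta$, so $\beta\le\delta$. This proves (a).

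On $\mathcal G$ we have $|Y_\ell|\le12\cdot2^{-\ell}\mathbf 1\{\Delta_{b_0}>2^{-\ell}\}$ for $\ell>\ell_0$. Hence $|\widetilde Z|\le U+6\sqrt{Lm/\epsilon}$, where
\[
U=d_e\Delta_e+m\Delta_{b_{\ell_0}}+\frac{12m}{B_e}\sum_{\ell_0<\ell\le\ell_1}\mathbf 1\{\Delta_{b_0}>2^{-\ell}\}.
\]
Suppose $p\in\Theta(x)$. We have $2^{-\ell_0}\le\max\{2/B_e,2^{-\bar\ell}\}$ and $B_e\le\sqrt m$. With Lemma~\ref{lem:guard}(d), this shows that $U$ and $|\widetilde Z|$ are at most $C\Lambda m/B_e\le\tau_e/2$ on $\mathcal G$. So there is no clipping on $\mathcal G$, and \eqref{eq:unbiased} gives $|z_e-d_e(\Delta_e-\beta)|\le2\delta m\sqrt T$. Under any guarded policy, the decisions with $p\notin\Theta(x)$ have total probability at most $H\delta$. Now (b) follows from \eqref{eq:negl}.

For $\ell>\ell_0$ we have $\PP(\ell_1\ge\ell)=B_e2^{-\ell}$. Also $\sum_\ell2^{-\ell}\mathbf 1\{\Delta_{b_0}>2^{-\ell}\}\le2\Delta_{b_0}$. So $\E[U\mathbf 1_{\mathcal G}]\le d_e\Delta_e+25m\,\E\Delta_{b_0}$. For $p\in\Theta(x)$ we use $U^2\le(C\Lambda m/B_e)U$ on $\mathcal G$, and $Z_e^2/\tau_e\le|Z_e|/2$ off $\mathcal G$, to get
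\[
\frac{\E Z_e^2}{\tau_e}\le\frac{C}{\epsilon\Lambda}\,(d_e\Delta_e+R+B_e)+\delta m\sqrt T.
\]
Sum with weights $\PP_p^\pi(e)$, treating the decisions with $p\notin\Theta(x)$ as before. Lemma~\ref{lem:guard}(c) and $H/(\epsilon\Lambda)\le2\epsilon/L^2$ give (c).

Finally, the restarted run of $\pi$ costs at most $R$. On $\mathcal G$, stage $\ell$ and the comparison of $b_\ell$ with $b_{\ell-1}$ cost at most $CL2^\ell$, and they are run with probability at most $B_e2^{-\ell}$. The remaining comparison plays $j$ and $b_{\ell_0}$ at most $\min\{d_e,2m_2\}$ times each. Hence $\mathrm{cost}_e\le3R+d_e\Delta_e+CL^2B_e+\delta m$. Summing and using Lemma~\ref{lem:guard}(c) gives (d).
\end{proof}

\subsection{Counting the Decisions}

\begin{lemma}\label{lem:count}
For $1\le B\le\sqrt m$, there are $\tO(\mathcal N(B))$ open summaries with $B/2\le B(x)\vee1\le B$. Consequently, $\sum_{e\in\mathcal D}\tau_e=\tO(T\rho)$.
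\end{lemma}

\begin{proof}
There are $\tO(1)$ count vectors, so fix $N$. Let
\[
w_j=(N_j\vee B)^{-1/2}\in[m^{-1/2},B^{-1/2}],\qquad w_*=\min_jw_j,\qquad h(w)=\max\{w,Bw^2\}.
\]

\emph{Step 1: each such summary is close to a tie.} We claim that there are $p\in\Theta(x)$ and inequivalent schemes $j_1,j_2$ with
\begin{equation}\label{eq:near}
\Delta_{j_1}(p),\Delta_{j_2}(p)\le C\Lambda w_*,\qquad \Delta_j(p)\le C\Lambda h(w_j)\quad\text{for all }j.
\end{equation}
The last bound is trivial when $N_j\le B$, since then $h(w_j)=1$. Let $p'$ attain $\sigma(x)\le\Lambda B$, so that $\Delta_j(p')\le\Lambda Bw_j^2$ for all $j$. Let $j_0$ be a most played scheme. Let $j_1$ be optimal at $p'$, with $j_1=j_0$ if possible.

If $w_*<1/B$ and $j_0$ is not optimal at $p'$, take $p=p'$ and $j_2=j_0$. Then $\Delta_{j_2}(p)\le\Lambda Bw_*^2\le\Lambda w_*$, as required.

In all other cases $(N_{j_1}\vee1)^{-1/2}\le3w_*$. Indeed, if $w_*\ge1/B$, this holds because $x$ is open and $j_1$ is plausible, so that $N_{j_1}\vee1\ge B^2/8$. If $w_*<1/B$, then $j_1=j_0$ and $N_{j_0}^{-1/2}=w_*$. Since (T3) fails, $j_1$ is not clear at some $p''\in\Theta(x)$. The set $\Theta(x)$ is convex. By continuity, the segment from $p'$ to $p''$ contains a point $p$ at which $j_1$ is optimal and some inequivalent $j_2$ has $\Delta_{j_2}(p)\le\theta\le\Lambda w_*$. For $N_j>B$, \eqref{eq:width} gives $\Delta_j(p)\le\Delta_j(p')+\sqrt L\,(3w_*+w_j)$. This proves \eqref{eq:near}.

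\emph{Step 2: reduction to minors.} Fix $j_1,j_2$, and let $\mathcal Z$ be the set of $p\in\Theta$ that satisfy \eqref{eq:near}. Relabel the schemes so that $w_1\le\dots\le w_n$. For $0\le l\le n$ let $S_l=\{j_1,j_2\}\cup[l]$. Put $\gamma_0=w_1$ and $\gamma_l=h(w_l)$ for $l\ge1$. On $\mathcal Z$, all schemes in $S_l$ have gaps at most $C\Lambda\gamma_l$.

The error bound of \citet{Hoffman} states that the distance to a fixed nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Thus $\operatorname{dist}(p,F_S)\le C\max_{j\in S}\Delta_j(p)$ on $\Theta$ when $F_S\ne\emptyset$. When $F_S=\emptyset$, compactness gives $\max_{j\in S}\Delta_j\ge1/C$ on $\Theta$, and we set $V_S=\{0\}$. In both cases,
\[
\operatorname{dist}(p-p',V_{S_l})\le C\Lambda\gamma_l\qquad\text{for all }p,p'\in\mathcal Z.
\]
Choose an orthonormal basis $v_1,\dots,v_K$ of $\mathbb R^K$ such that each of $V_{S_0}\supseteq\dots\supseteq V_{S_n}$ is spanned by a subset of it. Let $s_\nu=\gamma_l$ for the least $l$ with $v_\nu\notin V_{S_l}$, and let $s_\nu=1$ if there is no such $l$. Then $\mathcal Z$ lies in a box with sides $C\Lambda s_\nu$ in the directions $v_\nu$.

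Let $A$ be the matrix with entries $A_{(j,o),\nu}=(P_jv_\nu)_o\,s_\nu/w_j$. The image of the box under $p\mapsto(P_jp/w_j)_j$ is a translate of the image under $A$ of a cube of side $C\Lambda$. By the singular value decomposition, it can be covered by $C\Lambda^K\det(I+A^\top A)^{1/2}$ unit balls. Within one ball, $(P_jp)_o$ varies by at most $2w_j\le2/\sqrt{N_j}$. So the points of $\mathcal Z$ mapped into one ball belong to $\Theta(x)$ for at most $(C\sqrt L/\eta)^{n|\mathcal O|}$ summaries with count vector $N$. By the Cauchy--Binet formula, $\det(I+A^\top A)$ is the sum of the squares of all minors of $A$, including the empty minor $1$. It therefore suffices to bound each minor by $C\mathcal N(B)$.

\emph{Step 3: the minors.} Hold the sets $S_l$ and the basis fixed, and view a minor as a function of $w$ on the region
\[
m^{-1/2}\le w_1\le\dots\le w_n\le B^{-1/2}.
\]
Its absolute value is a constant times a product of factors $s_\nu$ and $1/w_j$. Since $\ln h(w)$ is convex in $\ln w$, the logarithm of this product is convex in $(\ln w_j)_j$. In these coordinates the region is a simplex. So the maximum is attained at a point with $w_j=m^{-1/2}$ for $j\le l$ and $w_j=B^{-1/2}$ for $j>l$, for some $0\le l\le n$.

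At this point $\gamma_0=\dots=\gamma_l=w_1$, because $B\le\sqrt m$. So the columns with $v_\nu\notin V_{S_l}$ have bounded entries. The other columns have $s_\nu=1$. By Laplace expansion, it suffices to bound the minors whose columns all lie in $V_{S_l}$. If $F_{S_l}=\emptyset$, only the empty minor remains. Otherwise $S_l$ is a tie. The rows of a nonzero minor are linearly independent as functionals on $V_{S_l}$. Hence at most $f_{S_l}$ of them have $j\le l$, and there are at most $f_{S_l}+c_{S_l}$ in total. Rows with $j\le l$ carry a factor $\sqrt m$ and the others a factor $\sqrt B$. So the minor is at most $Cm^{f_{S_l}/2}B^{c_{S_l}/2}\le C\mathcal N(B)$.

\emph{Step 4: the weights.} Group the decisions by $B_e\in(B/2,B]$, where $B$ ranges over the numbers $2^{-\ell}\sqrt m\ge B_0$ with $\ell\ge0$. There are at most $L$ groups. By the first claim, applied with $B\vee1$, a group has total weight $\tO(m\mathcal N(B)/B)$. Since $B>\rho$, definition \eqref{eq:rho} gives $m\mathcal N(B)/B\le T\rho$.
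\end{proof}

\subsection{Regret Bound}

The next lemma is the usual local-norm bound for the log-barrier, as in \citet{WL}.

\begin{lemma}\label{lem:ftrl}
Suppose that each $\hat c^t$ is zero except possibly at one coordinate $e_t$, where it equals $Z^t/q^t(e_t)$ with $|Z^t|\le\tau_{e_t}/2$. Then every $q\in\mathcal Q$ with $q\ge q^1/(mT)$ satisfies
\[
\sum_t\langle\hat c^t,q^t-q\rangle\le\ln(mT)\sum_e\tau_e+\sum_t(Z^t)^2/\tau_{e_t}.
\]
\end{lemma}

\begin{proof}
The polytope $\mathcal Q$ contains a positive vector, so the iterates exist and are positive. Let $\Phi_t=\mathcal R+\sum_{t'<t}\langle\hat c^{t'},\cdot\rangle$, and let $D_{\mathcal R}$ be the Bregman divergence. Optimality of $q^t$ gives $\Phi_t(q^{t+1})\ge\Phi_t(q^t)+D_{\mathcal R}(q^{t+1}\|q^t)$. Summing and using $\Phi_{T+1}(q^{T+1})\le\Phi_{T+1}(q)$, we get
\[
\sum_t\langle\hat c^t,q^t-q\rangle\le\mathcal R(q)-\mathcal R(q^1)+\sum_t\big[\langle\hat c^t,q^t-q^{t+1}\rangle-D_{\mathcal R}(q^{t+1}\|q^t)\big].
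\]
The first difference is at most $\ln(mT)\sum_e\tau_e$. With $\tau=\tau_{e_t}$ and $a=Z^t/\tau$, the bracket is at most $\tau\sup_{r>0}\{a(1-r)-(r-1-\ln r)\}=\tau(a-\ln(1+a))\le\tau a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:sim} to a policy attaining $\OPT$. Let $\pi'$ run the resulting guarded policy with probability $1-1/(mT)$, and $\pi^1$ otherwise. Then $q_{\pi'}\ge q^1/(mT)$ and
\begin{equation}\label{eq:comp}
\sum_tR^\ch(\pi',p^t)\le(1+\epsilon)T\cdot\OPT+1.
\end{equation}

Let $\E_t$ denote expectation given the first $t-1$ tasks. Write $p=p^t$ and $R_t=R(\pi^t,p^t)$, and take $z_e$ and $\beta$ from Lemma~\ref{lem:audit} for $\pi=\pi^t$. Each chosen move is audited with probability $\epsilon/H$, on fresh observations. So
\[
\E_t\,\hat c^t(e)=\frac\epsilon H\cdot\frac{\PP_p^{\pi^t}(e)\,z_e}{q^t(e)}.
\]
By Lemma~\ref{lem:audit}(b) and $M^\ch\le m_1$,
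\begin{equation}\label{eq:self}
\frac H\epsilon\,\E_t\langle\hat c^t,q^t\rangle\ge R^\ch(\pi^t,p)-\beta m_1-B_0.
\end{equation}
There are at most $n(m+1)^{n|\mathcal O|}$ decisions, so $\exp(-L)\sum_e|z_e|\le B_0$. Lemmas~\ref{lem:change} and~\ref{lem:audit}(b) then give
\begin{align*}
\frac H\epsilon\,\E_t\langle\hat c^t,q_{\pi'}\rangle
&\le\sum_e\PP_p^{\pi'}(e)\,(z_e+\epsilon^2|z_e|)+B_0\\
&\le(1+\epsilon^2)R^\ch(\pi',p)-\beta M^\ch(\pi',p)+\epsilon^2m\beta+3B_0.
\end{align*}
Next, $\beta(m_1-M^\ch(\pi',p))\le\epsilon R^\ch(\pi',p)+\Lambda B_0$. This follows from Lemma~\ref{lem:audit}(a) if some scheme is clear at $p$, and from Lemma~\ref{lem:guard}(b) otherwise. Using Lemma~\ref{lem:audit}(a) once more,
\begin{equation}\label{eq:other}
\frac H\epsilon\,\E_t\langle\hat c^t,q_{\pi'}\rangle\le(1+2\epsilon)R^\ch(\pi',p)-\beta m_1+16\epsilon R_t+2\Lambda B_0.
\end{equation}

The unknown term $\beta m_1$ cancels between \eqref{eq:self} and \eqref{eq:other}. Take expectations in Lemma~\ref{lem:ftrl}, multiply by $H/\epsilon$, and apply Lemma~\ref{lem:audit}(c):
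\[
\sum_t\E R^\ch(\pi^t,p^t)\le(1+2\epsilon)\sum_tR^\ch(\pi',p^t)+17\epsilon\sum_t\E R_t+3\Lambda B_0T+\frac H\epsilon\ln(mT)\sum_e\tau_e.
\]
The last two terms are $\tO(T\rho)$ by Lemma~\ref{lem:count}. An audit only shortens the completion, so by Lemma~\ref{lem:audit}(d) the conditional expected regret in task $t$ is at most $(1+5\epsilon)R_t+\Lambda B_0$. Combining these bounds with Lemma~\ref{lem:guard}(a) and \eqref{eq:comp} gives
\[
R_m^T\le\frac{(1+5\epsilon)(1+3\epsilon)(1+2\epsilon)(1+\epsilon)}{1-17\epsilon(1+3\epsilon)}\,\OPT+\tO(\rho).
\]
The fraction is at most $1+40\epsilon$ for $\epsilon\le1/100$.

Two cases remain. If $B_0>\sqrt m$, run UCB1 in every task. Its regret is $\tO(\sqrt m)=\tO(\rho)$.

If $m<\Lambda$, use the same barrier update over all policies. Take as coordinates the possible records $y$ of a complete task, with $q_\pi(y)=\PP_{\bar p}^\pi(y)$ for one fixed $\bar p\in\Theta$. Give every coordinate weight $2m\sqrt T$. Let $e_t$ be the record of task $t$, and let $Z^t$ be minus its total payoff. The ratio $\PP_p^\pi(y)/q_\pi(y)$ does not depend on $\pi$, so $\E_t\langle\hat c^t,q_\pi\rangle=R(\pi,p^t)-mu^*(p^t)$ for every policy $\pi$. Lemma~\ref{lem:ftrl}, applied to an optimal policy mixed with $\pi^1$ as above, gives
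\[
T(R_m^T-\OPT)\le2(m+1)^{n|\mathcal O|}m\sqrt T\ln(mT)+m\sqrt T+1.
\]
Since $m<\Lambda$ and $T\rho\ge\sqrt T$, this is $\tO(T\rho)$.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $S$ be a tie that attains the maximum in \eqref{eq:rho}. Add to $S$ every scheme that is optimal on all of $F_S$. This preserves $F_S$ and $f_S+c_S$ and cannot decrease $f_S$, so $S$ still attains the maximum. Write $f=f_S$ and $c=c_S$. There are finitely many ties, so constants may depend on $S$.

\emph{Geometry.} By Assumption~\ref{as:main}, some $p_0$ lies in the relative interiors of both $F_S$ and $\Theta$. Each $\Delta_j$ is affine and nonnegative on $F_S$, so the schemes that are optimal at $p_0$ are exactly those in $S$. Let $\mathcal U\subseteq\Theta$ be a neighborhood of $p_0$ in which all optimal schemes belong to $S$.

Take inequivalent $j_1,j_2\in S$ and a direction $v_0$ parallel to $\Theta$ with $u_{j_1}(v_0)-u_{j_2}(v_0)=1$. For $p\in F_S$, $g>0$ and every scheme $j$,
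\begin{equation}\label{eq:twopoint}
\Delta_j(p+gv_0)+\Delta_j(p-gv_0)\ge u_{j_1}(p+gv_0)+u_{j_2}(p-gv_0)-2u_j(p)\ge g.
\end{equation}
In particular, $u^*$ is not affine near $p_0$. Fix $p_\circ\in\mathcal U$ with $u^*(p_\circ)\ne u^*(p_0)$, and a scheme $j_\circ\in S$ that is optimal at $p_\circ$. Then $u_{j_\circ}(p_\circ)\ne u_{j_\circ}(p_0)$.

By the definitions of $f$ and $c$, there are $v_1,\dots,v_f,v_1',\dots,v_c'\in V_S$ with three properties. The map $(P_j)_{j\in S}$ is injective on the span of the $v_\nu$. It vanishes on the $v'_\nu$. The map $(P_j)_{j\in[n]}$ sends all $f+c$ vectors to linearly independent vectors.

\emph{The priors.} Let $\kappa,\alpha,r_0\in(0,1)$ be small constants, and let $0<B\le\sqrt m$. Constants $C$ below do not depend on $\kappa$ or $\alpha$. Put $g=\kappa B/m$. Consider the points
\[
p_z=p_0+\sum_{\nu\le f}\frac{z_\nu}{\alpha\sqrt m}\,v_\nu+\sum_{\nu\le c}\frac{z_{f+\nu}}{\alpha\sqrt B}\,v'_\nu,\qquad z\in\mathbb Z^{f+c},
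\]
whose coefficients all have absolute value at most $r_0$. Their number $M$ satisfies $M\ge\kappa_1m^{f/2}(B\vee1)^{c/2}$ for a constant $\kappa_1=\kappa_1(\alpha,r_0)\le1$. Choose $r_0$ small and $m$ large, so that $p_z\in F_S$, the points $p_z\pm gv_0$ lie in $\mathcal U$, and $u_{j_\circ}$ differs there from $u_{j_\circ}(p_\circ)$ by at least $1/C$.

Draw independent uniform signs $\xi_z$, and let $w=\min\{1,Mm/(B^2T)\}$. The prior $G_\xi$ gives mass $w/M$ to each \emph{hard} task $p_z+\xi_zgv_0$ and mass $1-w$ to $p_\circ$.

\emph{A policy that knows $\xi$.} If $w<1$, the policy first plays $j_\circ$ for $\lfloor\alpha m\rfloor$ rounds and uses the average payoff to test whether the task is $p_\circ$. The test errs with probability at most $2\exp(-\alpha m/C)$. If it reports $p_\circ$, the policy keeps playing $j_\circ$. If it reports a hard task, or if $w=1$, the policy plays each scheme in $S$ for $\lfloor\alpha m\rfloor$ rounds and each scheme in $[n]$ for $\lfloor\alpha B\rfloor$ rounds. For small $\alpha$, all this takes fewer than $m$ rounds.

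Suppose the task is hard. Applying a fixed left inverse to the empirical laws from the first batch estimates the coefficients of the $v_\nu$ with mean squared error at most $C(1/(\alpha m)+g^2)\le C/(\alpha m)$. If the coefficients of the $v'_\nu$ can be nonzero, then $B\ge(\alpha r_0)^{-2}$, and the second batch estimates them with mean squared error at most $C/(\alpha B)$. By Markov's inequality, rounding to the grid recovers $z$ except with probability $C\alpha$. The policy then plays a scheme that is optimal for the decoded task.

This scheme is in $S$, and all schemes in $S$ have gaps at most $Cg$ on hard tasks. So apart from errors of the test, the regret on a hard task is at most $C\alpha mg+C\alpha B\le C\alpha B$, and it is zero on $p_\circ$. Thus for every $\xi$,
\begin{equation}\label{eq:oracle}
R^*(G_\xi)\le C\alpha wB+2m\exp(-\alpha m/C)\,\mathbf 1\{w<1\}.
\end{equation}

\emph{An algorithm that does not know $\xi$.} Reveal to the algorithm which tasks are hard, their labels $z$, and all realized types. Fix $t$ and $z$. Condition on task $t$ having label $z$ and on all signs other than $\xi_z$. The expected number of tasks with label $z$ is then at most $1+Tw/M\le2m/B^2$. By full support, one type drawn in such a task contributes at most $Cg^2$ to the divergence between $\xi_z=1$ and $\xi_z=-1$. The total divergence is at most
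\[
(2m/B^2)\cdot m\cdot Cg^2\le C\kappa^2\le1/2
\]
for a small $\kappa$ that does not depend on $\alpha$. By Pinsker's inequality, the two laws of the scheme played in any round of task $t$ are within $1/2$ in total variation. By \eqref{eq:twopoint}, that round has expected gap at least $g/4$. Averaging, some $\xi$ has $\E R_m^T\ge wmg/4=\kappa wB/4$.

Choose $\alpha$ so that $\Gamma C\alpha\le\kappa/8$, with $C$ as in \eqref{eq:oracle}. Then
\[
\E R_m^T-\Gamma R^*(G_\xi)\ge\kappa wB/8-2\Gamma m\exp(-\alpha m/C)\,\mathbf 1\{w<1\}.
\]

\emph{The choice of $B$.} If $T<m^K$, let $B$ attain the maximum in \eqref{eq:rho} for $S$. Then $wB=\min\{B,Mm/(BT)\}\ge\kappa_1\rho$. Since $\rho\ge\sqrt{m/T}\ge m^{-K/2}$, the exponential term is at most $\kappa\kappa_1\rho/16$ for large $m$. If $T\ge m^K$, then $\rho=X_S^{1/2}$ by \eqref{eq:closed} applied to $S$. Take $B=(\kappa_1X_S)^{1/2}$. Then $w=1$ and $wB\ge\kappa_1\rho$. In both cases the first claim holds with $\kappa_\Gamma=\kappa\kappa_1/16$. The second claim follows by averaging, since $\E\,\OPT\le R^*(G_\xi)$.
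\end{proof}

\section{Proofs for the Full and Partial Feedback Rates}\label{app:cor}

\begin{proof}[Proof of \eqref{eq:closed}]
Exchange the maxima over $B$ and $S$. For one tie we maximize $\min\{B,\ X(B\vee1)^{c/2}/B\}$, where $X=X_S$ and $c=c_S$. For $c\le1$ the second term is decreasing. It crosses $B$ at $X^{1/2}$ if $c=0$, and at $X^{1/2}\vee X^{2/3}$ if $c=1$. For $c\ge2$, the maximum over $B\le1$ is $\min\{1,X^{1/2}\}$. On $[1,\sqrt m]$ both terms are nondecreasing, so the maximum there is $\min\{\sqrt m,Xm^{(c-2)/4}\}$. This gives \eqref{eq:closed}, because $Xm^{(c-2)/4}\ge X^{1/2}$ when $X\ge1$. If $T\ge m^K$, then $f_S+c_S\le K-2$ gives $X\le m^{-c/2}$, and so $X_S'\le X^{1/2}\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
Every $P_j$ is injective, so $c_S=0$ and $f_S=\dim F_S\le K-2$. By \eqref{eq:twopoint}, $u^*$ is not affine on $\Theta$. So two of its full-dimensional regions of linearity share a face of dimension $K-2$. The corresponding schemes form a tie with $f_S=K-2$. Now apply \eqref{eq:closed}.
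\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:judge}]
Let $Q_k=p_1+\dots+p_k$. Consider a signal with posterior $\zeta$, and let $k$ be the highest type that it recommends to convict. Then $\zeta\ge\zeta_k$ and all lower types convict. The signal therefore earns $Q_k\le\zeta Q_k/\zeta_k$. The posteriors average to $\mu_0$, so
\[
u^*(p)=\mu_0\max_kQ_k/\zeta_k.
\]
A persuasive scheme is optimal exactly when each of its signals either has posterior $0$, or has posterior $\zeta_k$ and convicts types $1,\dots,k$ for some maximizer $k$. Let $\phi^{(k)}$ be the scheme of this form with posteriors $0$ and $\zeta_k$.

The point $Q_k=\zeta_k/\zeta_K$ has full support, and all $k$ are maximizers there. A small perturbation makes any given $k$ the only maximizer. Then $\phi^{(k)}$ is the unique optimum, so it is a vertex of $\mathcal P$. The law of its verdicts determines $Q_k$. Hence $(P_j)_{j\in[n]}$ is injective, and $f_S+c_S=\dim F_S\le K-2$ for every tie.

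For a tie $S$, let $I$ be the set of indices $k$ whose thresholds its schemes use. Their observations depend on $p$ only through $(Q_k)_{k\in I}$. On $F_S$ this vector is a multiple of $(\zeta_k)_{k\in I}$, so $f_S\le1$. Since $B\le\sqrt m$, it follows that $\mathcal N(B)\le m^{1/2}(B\vee1)^{(K-3)/2}$.

For equality, multiply $Q_1$ and $Q_2$ at the point above by a factor slightly larger than one. The maximizers are then exactly $1$ and $2$, and the new point is interior to $\Theta_\lambda$ for small $\lambda$. So $\{\phi^{(1)},\phi^{(2)}\}$ is a tie, its face has dimension $K-2$, and $Q_1$ varies on that face. It has $f_S=1$ and $c_S=K-3$. The rest of Assumption~\ref{as:main} excludes only finitely many values of $\lambda$. The formula for $\rho$ follows from \eqref{eq:closed} with $X_S=m^{3/2}/T$.
\end{proof}

\end{document}
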